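\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\softmin}{soft-min}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{L_p^{glob}}
\newcommand{\Ll}{L_p^{loc}}
\newcommand{\Est}{\mathsf{Estimate}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Search}{\mathsf{Search}}

\title{Multiscale Reinforcement Learning for Mean Field Control Games:
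Optimal Rates without Stability Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of finite-state Mean Field Control Games (MFCG) from one
simulated trajectory. The main theorem of \cite{AFLZ24} states that a
three-timescale Q-learning algorithm finds the solution if two limiting ODEs
are globally stable, the action gap is positive, and the solution is unique and
pure. We give a two-state example which satisfies all these hypotheses and in
which the limit is not the solution. We then construct a three-timescale
algorithm which needs none of them. Under Lipschitz and mixing conditions, it
converges almost surely to the set of solutions whenever that set is nonempty.
With $|\X|$ states, it reaches accuracy $\varepsilon$ with probability
$1-\delta$ after
$O(\varepsilon^{-2|\X|}+\varepsilon^{-|\X|-1}\log(1/\delta))$ steps on
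average. The first exponent drops to $|\X|+1+k$ for solutions with $k<|\X|-1$
randomizations. We prove matching lower bounds for every $k$, with no
logarithmic gap. They hold even under the stability, gap and uniqueness
hypotheses.
\end{abstract}

\section{Introduction}

\subsection{Background}

Mean field games (MFG), introduced in \cite{LL07} and \cite{HMC06}, describe
large populations of competing agents, and mean field control (MFC) describes
cooperating ones. The mean field control games of \cite{ADFLL23} combine the
two. Agents cooperate within large groups, and many such groups compete. A
group controls its own \emph{local} distribution and takes the \emph{global}
distribution as given. See \cite{CLSY26} for a recent extension of the model.

Reinforcement learning with several timescales was proposed as a common
approach to MFG and MFC in \cite{AFL22}. It was analyzed in \cite{AFLZ23} and,
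quantitatively for fixed learning rates, in \cite{ALWX24}. The work closest to
ours is \cite{AFLZ24}, which treats MFCG with three timescales by the method of
\cite{Borkar97}. Besides Lipschitz and mixing conditions, its main result
(Theorem 4.16) assumes that each of two ODEs has a globally asymptotically
stable equilibrium (GASE), that the MFCG has a unique solution, that this
solution is pure, and that the limiting Q-table has a positive action gap. No
rate is given. The actor-critic extension to continuous spaces in \cite{FLZ25}
also rests on GASE assumptions. We know of no earlier sample complexity bound,
upper or lower, for MFCG.

We improve on this theorem in three ways. First, we show that it needs a
correction. In an example with the dynamics used in \cite{AFLZ24} and an affine
cost, every hypothesis holds and the limiting policy is wrong
(Theorem~\ref{th:example}). Second, we give an algorithm which converges almost
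surely to the set of solutions without the GASE, uniqueness, purity and gap
hypotheses (Theorem~\ref{th:main}). If the solution is unique and pure, the
algorithm finds its policy exactly in finite time. Third, we determine the best
possible rate. For solutions with at most $k$ randomizations, the minimax
expected number of steps is of exact order
\begin{equation}\label{eq:rate}
\varepsilon^{-(|\X|+1)}\Big(\varepsilon^{-k}+\log\frac1\delta\Big),
\qquad 0\le k\le|\X|-1,
\end{equation}
where $k=0$ is the pure case and $k=|\X|-1$ covers all policies
(Theorems~\ref{th:upper} and \ref{th:lower}). In particular, under the
hypotheses of \cite{AFLZ24}, no algorithm has an exponent of $1/\varepsilon$
which stays bounded as the number of states grows.

Our algorithm is model-free in the sense of \cite{AFLZ24}: it sees only sampled
transitions and evaluated costs. It stores tables of the same size as theirs.
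It is not a Q-learning recursion, however. It keeps empirical transition
frequencies at the current pair of distributions and solves auxiliary
minimizations which use no samples. Our bounds count steps of the environment,
not computing time.

Several ingredients have known origins. Grids on the simplex are used for MFC
in \cite{CLT23} and \cite{GGWX21}, and \cite{GGWX23} showed, for the
time-dependent formulation of MFC, that a Q-function of the individual state
and action is misspecified. Exact penalization is classical \cite{Clarke83}.
Keeping a strategy until a test rejects it is the idea of \cite{FY06}. Our
sequential search belongs to the family of noisy search methods in
\cite{FRPU94}, \cite{CK14} and \cite{AW20}, and nested searches in noisy
zero-sum games are studied in \cite{GKK16} and \cite{MBJR23}. The lower bound
uses hidden bumps as in \cite{Kleinberg04}, cost shaping as in \cite{NHR99},
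and the change of measure of \cite{KCG16}.

\subsection{Structure of the Paper}

Section~\ref{sec:model} defines the MFCG and a penalized value which takes the
place of the Q-function. Section~\ref{sec:algos} describes the full algorithm
and then an idealized version without noise. Section~\ref{sec:conv} analyzes
them in the reverse order. Section~\ref{sec:example} contains the two-state
example, and Section~\ref{sec:lower} the lower bound. A stability criterion
used there is proved in Appendix~\ref{app:gase}.

\section{Model and MFCG Formulation}\label{sec:model}

\subsection{Model and Notations}

\paragraph{Notations.}
The state space $\X$ and the action space $\A$ are finite, each with at least
two elements. We set $d=|\X|-1$. We write $\Delta$ for the simplex of
probability measures on $\X$, $\boldsymbol\delta(x)$ for the point mass at $x$,
and $\Pi$ for the set of stationary randomized policies $\pi(a|x)$. The norm
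$\|\cdot\|$ is the $L^1$ norm on vectors, and the largest $L^1$ norm of a row
on kernels and policies.

The discount factor $\gamma\in(0,1)$ and the initial law $\mu_0$ are known. The
kernel $p(x'|x,a,\mu,\nu)$ and the cost $f(x,a,\mu,\nu)$ are unknown. Here
$\mu$ is the global distribution and $\nu$ the local one. For a stochastic
matrix $P$, let
\[
D(P)=(1-\gamma)\sum_{n\ge0}\gamma^n\mu_0P^n ,
\]
and, if $P$ has positive entries, let $s(P)$ be its invariant law. With
$P^{\pi,\mu,\nu}(x,x')=\sum_a\pi(a|x)p(x'|x,a,\mu,\nu)$, define
\begin{equation}\label{eq:Js}
J(\pi,\mu,\nu)=\sum_{x,a}D(P^{\pi,\mu,\nu})(x)\,\pi(a|x)f(x,a,\mu,\nu),
\qquad s(\pi,\mu,\nu)=s(P^{\pi,\mu,\nu}).
\end{equation}

\paragraph{Access to the environment.}
At step $n$, the learner is in state $X_n$ and submits an action $A_n$ and two
distributions $(\mu,\nu)$. She observes $f(X_n,A_n,\mu,\nu)$ and moves to
$X_{n+1}\sim p(\cdot|X_n,A_n,\mu,\nu)$. This is the simulator called by
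\cite[Algorithm 1]{AFLZ24}. The state is never reset.

\subsection{MFCG Definition}

The limiting local distribution $\mu^{\pi,\mu}$ of a group using $\pi$ is the
solution $\nu$ of $\nu=s(\pi,\mu,\nu)$. It exists and is unique under the
assumptions of Section~\ref{sec:conv}. Put
\[
J^\pi_\mu=J(\pi,\mu,\mu^{\pi,\mu}),\qquad v(\mu)=\min_{\pi\in\Pi}J^\pi_\mu .
\]
Thus $J^\pi_\mu$ is $1-\gamma$ times the value $V^\pi_\mu$ of
\cite[Definition 2.1]{AFLZ24}, and the following notion of solution is theirs.

\begin{definition}\label{def:mfcg}
A pair $(\hat\pi,\hat\mu)$ solves the MFCG if
$J^{\hat\pi}_{\hat\mu}=v(\hat\mu)$ (best response) and
$\hat\mu=\mu^{\hat\pi,\hat\mu}$ (consistency). The error of a pair $(\pi,\mu)$
is
\[
\Err(\pi,\mu)=J^\pi_\mu-v(\mu)+\|\mu-\mu^{\pi,\mu}\| ,
\]
and the pair is an $\varepsilon$-solution if $\Err(\pi,\mu)\le\varepsilon$.
\end{definition}

For $0\le k<d$, the set of policies with at most $k$ randomizations is
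\[
\Pi_k=\Big\{\pi\in\Pi:\ \sum_x\big(|\operatorname{supp}\pi(\cdot|x)|-1\big)\le k\Big\}.
\]
By convention $\Pi_d=\Pi$. These sets are compact, and $\Pi_0$ consists of the
pure policies. We fix $k\in\{0,\dots,d\}$ and look for a solution with policy
in $\Pi_k$. Deviations always range over all of $\Pi$.

\subsubsection{A Penalized Value for MFCG}

We let the group choose its local distribution freely, and charge it when this
choice disagrees with its policy. For a weight $\Lambda>0$, define
\begin{align}
G(\pi,\mu,\nu)&=J(\pi,\mu,\nu)+\Lambda\|s(\pi,\mu,\nu)-\nu\|,\label{eq:G}\\
W(\mu,\nu)&=\min_{\pi\in\Pi}G(\pi,\mu,\nu),\qquad
U(\mu)=\min_{\pi\in\Pi_k}G(\pi,\mu,\mu),\label{eq:WU}\\
R(\mu)&=\max_{\nu\in\Delta}\big[U(\mu)-W(\mu,\nu)\big].\nonumber
\end{align}
Each of $W$ and $U$ involves the environment at a single pair of
distributions. We will see that, for large $\Lambda$, the zeros of $R$ are the
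distributions of the solutions with policy in $\Pi_k$.

\section{Algorithms and Timescales}\label{sec:algos}

\subsection{Full Algorithm}\label{sec:full}

The algorithm runs in phases. A phase has an accuracy $\varepsilon\in(0,1)$, a
confidence parameter $\delta\in(0,1/2]$ and a scale $B\ge2$. We set
\[
\Lambda=2B^4,\quad K=3B^6,\quad \eta=\frac{\varepsilon}{15},\quad
h=\frac\eta K,\quad \ell=\Big\lceil\log_2\frac3\delta\Big\rceil .
\]
Let $\mathcal G\subset\Delta$ consist of the points whose coordinates are
multiples of $1/\lceil|\X|/h\rceil$. Every point of $\Delta$ is within $h$ of
$\mathcal G$.

\paragraph{Fast timescale.}
The routine $\Est(\mu,\nu,\zeta,\beta)$ submits the fixed pair $(\mu,\nu)$ and
draws actions uniformly until every $(x,a)$ has been used
\[
m=\big\lceil 8\zeta^{-2}\log\big(2^{|\X|}|\X||\A|/\beta\big)\big\rceil
\]
times. It records the costs and keeps one distribution $\widehat p(\cdot|x,a)$
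for each $(x,a)$, initially uniform. At the $j$-th use of $(x,a)$, for $j\le m$
only, it updates
\[
\widehat p(\cdot|x,a)\gets\widehat p(\cdot|x,a)
+\frac1{1+j}\big(\boldsymbol\delta(X_{n+1})-\widehat p(\cdot|x,a)\big).
\]
The kernel $\widehat p$ is positive. Substituting it for $p$ in
\eqref{eq:Js}--\eqref{eq:WU} defines $\widehat s$, $\widehat G$, $\widehat W$
and, when $\nu=\mu$, $\widehat U$.

\paragraph{Sequential search.}
The two slower timescales use the same rule. Suppose that each item of a list
of length $M$ carries a coin. The routine $\Search$ examines the items in
order. It tosses the current coin repeatedly and keeps the score, heads minus
tails. If the score reaches $-2$, it discards the item. If the item survives
$T=\lceil\log_4(512M)\rceil$ tosses, it returns that item and stops. If all
items are discarded, it returns \emph{none}.

\paragraph{Intermediate timescale.}
A toss of the coin $\Duel_t(\mu,\nu)$ calls $\Est(\mu,\mu,h,1/128)$ and
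$\Est(\mu,\nu,h,1/128)$. It shows heads if
$\widehat U(\mu)-\widehat W(\mu,\nu)>t$, that is, if moving the local
distribution to $\nu$ looks profitable. A toss of the coin $\Test_t(\mu)$ runs
$\Search$ over $\nu\in\mathcal G$ with the coins $\Duel_t(\mu,\nu)$. It shows
heads if that search returns \emph{none}.

\paragraph{Slow timescale.}
The global distribution runs through a list $\mathcal L$. If $k=d$, then
$\mathcal L=\mathcal G$. If $k<d$, put $h'=h/(4B^2)$ and
$n_0=\lceil B\log(4/h)\rceil$. The list then has one item for each
$\pi\in\Pi_k$ whose entries are multiples of $1/\lceil|\A|/h'\rceil$. This item
is obtained from the uniform law by $n_0$ updates
$\mu\gets\widehat s(\pi,\mu,\mu)$, each based on a new call of
$\Est(\mu,\mu,h',1/(64n_0))$.

\begin{algorithm}[H]
\caption{One Phase of the Three-timescale MFCG Algorithm}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $k$, $\varepsilon$, $\delta$, $B$.
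\FOR{round $=1,\dots,\ell$}
\STATE \textbf{Search:} generate $\mathcal L$ and run $\Search$ over
$\mu\in\mathcal L$ with the coins $\Test_{5\eta}(\mu)$.
\IF{an item $\mu$ is returned, and more than half of $\ell$ new tosses of
$\Test_{10\eta}(\mu)$ are heads}
\STATE \textbf{Choose the policy:} call $\Est(\mu,\mu,h,\delta/3)$ and let
$\pi$ be the lexicographically first minimizer of $\widehat G(\cdot,\mu,\mu)$
over $\Pi_k$.
\STATE \textbf{Return} $(\pi,\mu)$ and end the phase.
\ENDIF
\ENDFOR
\STATE \textbf{Return} \emph{none}.
\end{algorithmic}
\end{algorithm}

The \textbf{full algorithm} runs phases $j=1,2,\dots$ with
$\varepsilon=\delta=2^{-j}$ and $B=j+1$. It needs no knowledge of the constants
of the model. We write $(\pi_n,\mu_n)$ for the last pair returned before step
$n$. The lists can be generated item by item, so the memory consists of a
bounded number of tables $\widehat p$ and some counters. Within a phase, the
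tables change at the scale of one step, the local distribution at the scale
$\varepsilon^{-2}$, and the global distribution at scales up to
$\varepsilon^{-(d+2)}$.

\subsection{Idealized Algorithm}\label{sec:ideal}

If expectations were available, no coin would be needed. The \textbf{idealized
algorithm} looks for a $\mu\in\mathcal G$ such that
$U(\mu)-W(\mu,\nu)\le3\eta$ for all $\nu\in\mathcal G$. It returns this $\mu$
with a policy attaining $U(\mu)$.

\section{Convergence: Three-timescale Approach}\label{sec:conv}

\subsection{Convergence of the Idealized Algorithm}

We make two assumptions on the model.

\begin{assumption}\label{as:lip}
We have $|f|\le F$ and, for all arguments,
\begin{align*}
|f(x,a,\mu,\nu)-f(x,a,\mu',\nu')|&\le L_f\big(\|\mu-\mu'\|+\|\nu-\nu'\|\big),\\
\|p(\cdot|x,a,\mu,\nu)-p(\cdot|x,a,\mu',\nu')\|
&\le\Lg\|\mu-\mu'\|+\Ll\|\nu-\nu'\|.
\end{align*}
\end{assumption}

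Let $c_{min}$ be the minimum of $p$ over all its arguments, and let
$\kappa=|\X|c_{min}\le1$.

\begin{assumption}\label{as:mix}
The margin $\kappa_*$ is positive, where $\kappa_*=\kappa-\Ll$ if $k=d$, and
$\kappa_*=\kappa-\Ll-\Lg$ if $k<d$.
\end{assumption}

The first is Assumption 4.1 of \cite{AFLZ24}. The second is weaker than their
Assumption 4.5, which reads
\begin{equation}\label{eq:half}
\max(\Lg,\Ll)<\kappa/2 .
\end{equation}
We call $B$ \emph{admissible} if $B\ge\max(F,L_f,\Lg,1/c_{min},1/\kappa_*)$.
This implies $B\ge2$ and $B\ge1/\kappa$. In this section, both assumptions are
in force and, except in Theorem~\ref{th:main}, $B$ is admissible. The letter
$C$ denotes constants which depend only on $|\X|$ and $|\A|$.

\begin{lemma}\label{lem:pert}
Let $P,P'$ be positive stochastic matrices, the entries of $P$ being at least
$c_{min}$. Then $\|s(P)-s(P')\|$ and $\|D(P)-D(P')\|$ are at most
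$\|P-P'\|/\kappa$.
\end{lemma}
\begin{proof}
Subtracting $c_{min}$ from each entry of $P$ shows that
$\|zP\|\le(1-\kappa)\|z\|$ when $\sum_xz(x)=0$. Apply this to the identities
\[
s-s'=(s-s')P+s'(P-P'),\qquad D-D'=\gamma(D-D')P+\gamma D'(P-P').\qedhere
\]
\end{proof}

It follows that $\nu\mapsto s(\pi,\mu,\nu)$ is a contraction with ratio
$\Ll/\kappa\le1-1/B$. Hence $\mu^{\pi,\mu}$ is well defined, and
\begin{equation}\label{eq:mulip}
\|\mu^{\pi,\mu}-\mu^{\pi',\mu'}\|\le
\frac{\|\pi-\pi'\|+\Lg\|\mu-\mu'\|}{\kappa-\Ll}.
\end{equation}
In particular, $\Err$ is continuous on the compact set $\Pi\times\Delta$. The
lemma also shows that $J$ is $(B+B^3)$-Lipschitz in each of $\mu$ and $\nu$,
and that $s$ is $B^2$-Lipschitz in $\mu$. Therefore $G$ and $W$ are
$K$-Lipschitz in each of $\mu$ and $\nu$, and $R$ is $3K$-Lipschitz.

\begin{proposition}\label{prop:exact}
We have $\min_\nu W(\mu,\nu)=v(\mu)$ for every $\mu$. Moreover:
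\begin{enumerate}
\item[(i)] if $(\hat\pi,\hat\mu)$ is a solution and $\hat\pi\in\Pi_k$, then
$R(\hat\mu)=0$;
\item[(ii)] if $G(\pi,\mu,\mu)\le U(\mu)+t$, then $\Err(\pi,\mu)\le R(\mu)+t$.
\end{enumerate}
\end{proposition}
\begin{proof}
The contraction property gives
$\|s(\pi,\mu,\nu)-\nu\|\ge\|\nu-\mu^{\pi,\mu}\|/B$. Since
$\Lambda/B\ge1+B+B^3$, we obtain
\begin{equation}\label{eq:exact}
G(\pi,\mu,\nu)\ge J^\pi_\mu+\|\nu-\mu^{\pi,\mu}\|,
\end{equation}
with equality at $\nu=\mu^{\pi,\mu}$. Minimizing over $(\pi,\nu)$ proves the
first claim, so that $R=U-v\ge0$. In case (i),
$U(\hat\mu)\le G(\hat\pi,\hat\mu,\hat\mu)=v(\hat\mu)$. For (ii), take $\nu=\mu$
in \eqref{eq:exact} to get $\Err(\pi,\mu)\le G(\pi,\mu,\mu)-v(\mu)$.
\end{proof}

This settles the idealized algorithm. If a solution with policy in $\Pi_k$
exists, a grid point within $h$ of $\hat\mu$ has $R\le3\eta$, so some point is
accepted. Any accepted point has $R\le4\eta$, so the output is a
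$4\eta$-solution.

\subsection{Sampling and Sequential Tests}

We now restore the noise, one timescale at a time.

\begin{lemma}\label{lem:est}
Let $\zeta,\beta\in(0,1)$. Conditionally on the past, the output of
$\Est(\mu,\nu,\zeta,\beta)$ has a law which depends only on its arguments, and
the expected duration is at most $CB\zeta^{-2}\log(2/\beta)$. With conditional
probability at least $1-\beta$,
\[
\max_{x,a}\|\widehat p(\cdot|x,a)-p(\cdot|x,a,\mu,\nu)\|\le\zeta
\quad\text{and}\quad
\max_{\pi\in\Pi}|\widehat G(\pi,\mu,\nu)-G(\pi,\mu,\nu)|\le K\zeta .
\]
\end{lemma}
\begin{proof}
Realize the transitions by drawing in advance, for each $(x,a)$, an independent
i.i.d.\ sequence with law $p(\cdot|x,a,\mu,\nu)$. The output uses exactly the
first $m$ terms of each sequence, whatever the starting state. Until the
routine ends, each step after the first uses an unfinished pair with
conditional probability at least $c_{min}/|\A|$. The expected duration is thus
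at most $1+B|\X||\A|^2m$.

By Hoeffding's inequality applied to each subset of $\X$, an empirical law of
$m$ samples is farther than $\zeta/2$ from its mean with probability at most
$2^{|\X|}e^{-m\zeta^2/8}$. The uniform initialization adds at most
$2/(m+1)\le\zeta/2$. A union bound over $(x,a)$ gives the first inequality.
Lemma~\ref{lem:pert} then gives
$|\widehat G-G|\le(F+\Lambda)\zeta/\kappa\le K\zeta$.
\end{proof}

By the first assertion, each coin of Section~\ref{sec:full} has a fixed
probability of heads, and each toss is independent of the past given the
arguments of the coin. Call a coin \emph{light} if this probability is at most
$1/64$, and \emph{heavy} if it is at least $63/64$. The next lemma allows coins
of neither type. Its error probabilities are again $1/64$, so it can be nested
without a logarithmic loss.

\begin{lemma}\label{lem:search}
For any list of $M$ coins:
\begin{enumerate}
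\item[(i)] $\Search$ returns a light coin with probability at most $1/64$;
\item[(ii)] if some coin is heavy, it returns \emph{none} with probability at
most $1/64$;
\item[(iii)] the expected number of tosses is at most $4102M$.
\end{enumerate}
\end{lemma}
\begin{proof}
A surviving coin shows at least $(T-1)/2$ heads. For a light coin, this has
probability at most $2^T64^{-(T-1)/2}=8\cdot4^{-T}\le1/(64M)$, which proves
(i). By the gambler's ruin formula, the score of a heavy coin ever reaches $-2$
with probability at most $63^{-2}$, which proves (ii).

For (iii), a coin whose probability of heads is at most $1/3$ has drift at most
$-1/3$. It is therefore tossed at most $6$ times on average. Any other coin,
once reached, is returned with probability at least $3^{-T}$. At most one coin
is returned, so the expected number of these other coins that are reached is at
most $3^T$. Their expected total number of tosses is at most
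$T3^T\le2\cdot4^T\le4096M$.
\end{proof}

\begin{proposition}\label{prop:test}
The coin $\Test_t(\mu)$ is heavy if $R(\mu)\le t-2\eta$, and light if
$R(\mu)>t+3\eta$. In all cases, the conditional expected duration of a toss is
at most $CBh^{-(d+2)}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:est}, a duel estimates $U(\mu)-W(\mu,\nu)$ within $2\eta$
with probability at least $63/64$. If $R(\mu)\le t-2\eta$, every duel is
therefore light, and Lemma~\ref{lem:search}(i) applies. If $R(\mu)>t+3\eta$,
some $\nu\in\mathcal G$ satisfies $U(\mu)-W(\mu,\nu)>t+2\eta$. Its duel is
heavy, and Lemma~\ref{lem:search}(ii) applies. Finally, the expected number of
duels is at most $4102|\mathcal G|\le Ch^{-d}$, and each has conditional
expected duration at most $CBh^{-2}$.
\end{proof}

\begin{proposition}\label{prop:list}
The list $\mathcal L$ has at most $CB^Ch^{-k}$ items, and generating it takes
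at most $CB^Ch^{-(d+2+k)}$ steps on average. If a solution with policy in
$\Pi_k$ exists, then with probability at least $63/64$ some item satisfies
$R\le3\eta$.
\end{proposition}
\begin{proof}
For $k=d$, all claims are immediate, so let $k<d$. The set $\Pi_k$ is a union
of at most $2^{|\X||\A|}$ faces of $\Pi$ of dimension at most $k$, which gives
the number of items. Each item costs at most $CB^Ch^{-2}\log^2(4/h)$ steps on
average, and $\log^2(4/h)\le Ch^{-d}$.

Let $(\hat\pi,\hat\mu)$ be the solution. Rounding the entries of $\hat\pi$
without enlarging its support gives a grid policy $\pi$ with
$\|\pi-\hat\pi\|\le h'$. With probability at least $63/64$, the $n_0$ kernels
estimated for $\pi$ are all accurate to $h'$. We have
$\hat\mu=s(\hat\pi,\hat\mu,\hat\mu)$ and $(\Lg+\Ll)/\kappa\le1-1/B$. By
Lemma~\ref{lem:pert}, each update then satisfies
\[
\|\widehat s(\pi,\mu,\mu)-\hat\mu\|\le(1-1/B)\|\mu-\hat\mu\|+2Bh' .
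\]
The last iterate is within $2e^{-n_0/B}+2B^2h'\le h$ of $\hat\mu$. Since
$R(\hat\mu)=0$ and $R$ is $3K$-Lipschitz, the claim follows.
\end{proof}

\subsection{Convergence of the Full Algorithm}

We first treat one phase.

\begin{theorem}\label{th:upper}
Suppose Assumptions~\ref{as:lip} and \ref{as:mix} hold and $B$ is admissible.
The probability that Algorithm~\ref{algo} returns a pair which is not an
$\varepsilon$-solution is at most $2\delta/3$. If the MFCG has a solution with
policy in $\Pi_k$, then the algorithm returns an $\varepsilon$-solution with
probability at least $1-\delta$, and its number of steps $N$ satisfies
\[
\EE N\le CB^C\varepsilon^{-(d+2)}\Big(\varepsilon^{-k}+\log\frac1\delta\Big).
\]
\end{theorem}
\begin{proof}
A light coin shows at least $\ell/2$ heads in $\ell$ tosses with probability at
most $2^\ell64^{-\ell/2}=4^{-\ell}$. The same bound holds for the tails of a
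heavy coin. By Proposition~\ref{prop:test}, the probability that line 3 ever
accepts a $\mu$ with $R(\mu)>13\eta$ is at most $\ell4^{-\ell}\le\delta/3$.
Except with probability $\delta/3$, the policy of line 4 satisfies
$G(\pi,\mu,\mu)\le U(\mu)+2\eta$. Outside these two events,
Proposition~\ref{prop:exact}(ii) gives $\Err(\pi,\mu)\le15\eta=\varepsilon$.

Now suppose that a solution with policy in $\Pi_k$ exists, and condition on the
past at the start of a round. By Propositions~\ref{prop:test} and
\ref{prop:list}, with probability at least $63/64$ the list contains an item
whose coin $\Test_{5\eta}$ is heavy. Items with $R>8\eta$ have light coins. By
Lemma~\ref{lem:search}, line 2 therefore returns an item with $R\le8\eta$ with
probability at least $61/64$. The coin $\Test_{10\eta}$ of such an item is
heavy. So the round ends the phase with probability at least
$61/64-4^{-\ell}\ge1/2$.

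Consequently, \emph{none} is returned with probability at most
$2^{-\ell}\le\delta/3$, and the expected number of rounds is at most $2$. A
round generates one list and makes on average at most $4102|\mathcal L|+\ell$
tosses of $\Test$ coins. Line 4 costs at most $CB\ell h^{-2}$ on average.
Adding the durations from Propositions~\ref{prop:test} and \ref{prop:list},
with $h=\varepsilon/(45B^6)$, gives the bound.
\end{proof}

Running the phases in sequence yields our main convergence result.

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:lip} and \ref{as:mix} hold. Let $\mathcal S$ be the
set of solutions of the MFCG with policy in $\Pi_k$. Almost surely, the full
algorithm has the following properties.
\begin{enumerate}
\item[(i)] If $\mathcal S\ne\emptyset$, the distance from $(\pi_n,\mu_n)$ to
$\mathcal S$ tends to zero, and
\[
\Err(\pi_n,\mu_n)=O\big(n^{-1/(d+2+k)}(\log n)^C\big).
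\]
\item[(ii)] If $\mathcal S\ne\emptyset$ and $k=0$, then for all large $n$,
$\pi_n$ is the policy of an exact solution.
\item[(iii)] If $\mathcal S=\emptyset$, all but finitely many phases return
\emph{none}.
\end{enumerate}
\end{theorem}
\begin{proof}
Each phase makes a bounded number of calls to $\Est$, so it ends almost surely.
For large $j$, the scale $B=j+1$ is admissible. By Theorem~\ref{th:upper} and
the Borel--Cantelli lemma, for all large $j$, any pair returned by phase $j$ is
a $2^{-j}$-solution. If $\mathcal S=\emptyset$, then $\Err$ has a positive
minimum on $\Pi_k\times\Delta$, which proves (iii).

If $\mathcal S\ne\emptyset$, every late phase does return a pair. By Markov's
inequality and Borel--Cantelli again, phase $j$ lasts at most
$j^C2^{j(d+2+k)}$ steps for all large $j$. If $j$ is the last phase completed
before step $n$, then $n=O(j^C2^{j(d+2+k)})$. Since
$\Err(\pi_n,\mu_n)\le2^{-j}$, the rate follows. By continuity of $\Err$, every
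limit point belongs to $\mathcal S$, which proves (i). As $\Pi_0$ is finite,
(ii) follows from (i).
\end{proof}

In particular, suppose only Assumptions 4.1, 4.5 and 4.11 of \cite{AFLZ24}, the
last being that the solution $(\hat\pi,\hat\mu)$ is unique and pure. Then, with
$k=0$, almost surely $\pi_n=\hat\pi$ eventually and $\mu_n\to\hat\mu$.

\begin{remark}
The exponent is governed by the dimension of the interaction. Suppose that
Assumptions~\ref{as:lip} and \ref{as:mix} hold for $k=d$, with $\mu-\mu'$ and
$\nu-\nu'$ measured in a seminorm $|\cdot|\le\|\cdot\|$ of rank $d'$ on vectors
of sum zero. Use this seminorm in the penalty \eqref{eq:G} and in $\Err$, and
take for $\mathcal G$ an $h$-net for it with at most $(1+4/h)^{d'}$ points. The
proof of Theorem~\ref{th:upper} is unchanged and gives the order
$\varepsilon^{-(d'+2)}(\varepsilon^{-d'}+\log(1/\delta))$. For interactions
through one mean, this is $\varepsilon^{-4}+\varepsilon^{-3}\log(1/\delta)$ for
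any number of states.
\end{remark}

\section{A Two-state Illustration}\label{sec:example}

This section shows why the algorithm had to be changed.

\subsection{The Q-learning Limit}

We recall the objects of \cite{AFLZ24}. For $\phi>0$, let
$\pi_Q=\softmin_\phi Q$, so that $\pi_Q(a|x)$ is proportional to
$e^{-\phi Q(x,a)}$. Let $\nu^{(x,a)}_{Q,\mu}$ be the limiting local
distribution of the policy which plays $a$ at $x$ and follows $\pi_Q$
elsewhere. Their second and third ODEs are
\begin{align}
\dot Q&=\mathcal B_\mu Q-Q,\label{eq:odeQ}\\
\dot\mu&=\sum_{x,a}\mu(x)\pi_{Q_\mu}(a|x)\,
p\big(\cdot|x,a,\mu,\nu^{(x,a)}_{Q_\mu,\mu}\big)-\mu,\label{eq:odemu}
\end{align}
where
\[
\mathcal B_\mu Q(x,a)=f\big(x,a,\mu,\nu^{(x,a)}_{Q,\mu}\big)
+\gamma\sum_{x'}p\big(x'|x,a,\mu,\nu^{(x,a)}_{Q,\mu}\big)\min_{a'}Q(x',a').
\]
Their Assumption 4.7 asks that \eqref{eq:odeQ} have a GASE $Q_\mu$ for every
$\mu$, and their Assumption 4.8 that \eqref{eq:odemu} have a GASE
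$\mu^{*\phi}$. The output is the greedy policy $\alpha^*$ of $Q_{\mu^{*\phi}}$,
together with the law $\mu^*=\mu^{\alpha^*,\mu^*}$. The action gap is the
smallest excess of a non-minimal entry of $Q_{\mu^{*\phi}}$ over the minimum of
its row.

\begin{definition}\label{def:stable}
A model is \emph{stable} if it satisfies Assumption~\ref{as:lip} and
\eqref{eq:half}, both GASE assumptions hold for all large $\phi$, the action
gap has a positive lower limit as $\phi\to\infty$, and the MFCG has exactly one
solution.
\end{definition}

Theorem 4.16 of \cite{AFLZ24} asserts that, in a stable model whose solution is
pure, $(\alpha^*,\mu^*)$ is that solution for large $\phi$.

\subsection{The Model}

Let $\X=\{0,1\}$, $\A=\{stay=0,move=1\}$ and $\mu_0=(1/2,1/2)$. As in
\cite[Section 5]{AFLZ24}, the agent reaches the intended state except with a
fixed probability, which we take to be $1/4$. For any $c_g\ge0$, let
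\[
f(x,a,\mu,\nu)=x\,\big(\nu(0)+a\big)+c_g\,\mu(0).
\]
Assumption~\ref{as:lip} and \eqref{eq:half} hold, with $c_{min}=1/4$ and
$\Lg=\Ll=0$.

\begin{theorem}\label{th:example}
For every $\gamma\in(0,1)$, the unique solution of this MFCG is the pure policy
$(move,stay)$ with $\hat\mu=(1/4,3/4)$. For every $\phi>0$, both GASE
assumptions hold and the action gap is at least $\gamma/8$. However,
$\alpha^*=(stay,stay)$, $\mu^*=(1/2,1/2)$, and
$\Err(\alpha^*,\mu^*)=(2-\gamma)/16$.
\end{theorem}

The next two subsections contain the proof.

\subsection{Theoretical Solution}

Put $\xi=\frac14+\frac12\pi(1|0)\in[\frac14,\frac34]$, $\chi=\pi(1|1)$ and
$\omega=(1-\gamma)/\gamma$. The invariant law $\nu$ and the discounted law $D$
satisfy
\[
\nu(0)=\frac{1/4+\chi/2}{\xi+1/4+\chi/2},\qquad
D(1)=\frac{\omega/2+\xi}{\omega+\xi+1/4+\chi/2},
\]
and $J^\pi_\mu=c_g\mu(0)+\Psi(\xi,\chi)$ with $\Psi=D(1)(\nu(0)+\chi)$. Raising
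$\chi$ from $0$ multiplies $D(1)$ by at least $1/(1+\chi)$, and $\nu(0)+\chi$
by at least $1+2\chi$. Hence $\chi=0$ is strictly optimal. Next, using
$1/a+1/b\ge4/(a+b)$,
\[
\partial_\xi\log\Psi(\xi,0)
=\frac1{\omega/2+\xi}-\frac1{\omega+\xi+1/4}-\frac1{\xi+1/4}
\le\frac1{\omega/2+\xi}-\frac2{\omega/2+\xi+1/4}<0 .
\]
So $(move,stay)$ is the unique best response to every $\mu$, and its invariant
law is $(1/4,3/4)$. Finally, $\Psi(1/4,0)=1/4$ and $\Psi(3/4,0)=(2+\gamma)/16$.
The loss of $(stay,stay)$ is thus $(2-\gamma)/16$.

\subsection{The GASE Assumptions and the Gap}

Along \eqref{eq:odeQ}, let $V(x)=\min_aQ(x,a)$ and
\[
y=Q(0,1)-Q(0,0),\qquad z=Q(1,0)-Q(0,1),\qquad \bar z=Q(1,1)-Q(0,0).
\]
The pairs $(1,0)$ and $(0,1)$ have the same transitions, and so do $(1,1)$ and
$(0,0)$. Hence
\[
\dot y=\tfrac\gamma2\big(V(1)-V(0)\big)-y,\qquad
\dot z=\nu^{(1,0)}(0)-z,\qquad
\dot{\bar z}=1+\nu^{(1,1)}(0)-\bar z ,
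\]
where $\nu^{(1,0)}(0)\in[\frac14,\frac12]$ and
$\nu^{(1,1)}(0)\in[\frac12,\frac34]$. Since $V(1)-V(0)\ge\min(z,\bar z)$, we
get $\liminf y\ge\gamma/8$. Once $y>0$, we have $V(1)-V(0)\le y+z$, which gives
$\limsup y\le\gamma/(4-2\gamma)\le1/2$. The gap at state $1$ is $\bar z-z-y$,
so its lower limit is at least $1/2$. Every trajectory therefore ends up in the
open region where $stay$ is the only greedy action in both states.

In this region, $(y,z)$ solves the planar system
\[
\dot y=\tfrac\gamma2(y+z)-y,\qquad\dot z=b(\phi y)-z,\qquad
b(u)=\frac{1+e^u}{2(2+e^u)} .
\]
For $u>0$ we have $ub'(u)<b(u)$, because $ue^u<(1+e^u)(2+e^u)$. So
$b(\phi y)/y$ decreases from $+\infty$ to $0$, and there is exactly one
equilibrium with $y>0$. There the Jacobian has negative trace, and its
determinant is
\[
1-\tfrac\gamma2-\tfrac\gamma2\phi b'(\phi y)
>1-\tfrac\gamma2-\tfrac\gamma2\,b(\phi y)/y=0 .
\]
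The equilibrium is thus a sink. The divergence is negative, so there is no
periodic orbit. By the Poincar\'e--Bendixson theorem, all our trajectories
converge to the sink. The remaining coordinates $\bar z$ and $Q(0,0)$ solve
stable scalar linear equations driven by $(y,z)$. Hence \eqref{eq:odeQ} has a
GASE, with greedy policy $(stay,stay)$ and gap at least $\gamma/8$. Its
soft-min policy does not depend on $\mu$. So \eqref{eq:odemu} reads
$\dot\mu=\mu P-\mu$ for a fixed positive matrix $P$, and it has a GASE too.
This proves Theorem~\ref{th:example}.\qed

\begin{remark}
The example concerns the last step in the proof of
\cite[Theorem 4.16]{AFLZ24}, where a policy that is greedy for the modified
Bellman equation is taken to be optimal. The entry $Q(x,a)$ sees how a change
of action at $x$ alters the cost and the transitions at $x$. It does not see
how the new local distribution alters them at other states. Here, moving at
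state $0$ lowers the cost paid at state $1$. With $c_g=0$, the example is an
ordinary MFC problem.
\end{remark}

\section{Optimality of the Rate}\label{sec:lower}

Label the states $0,\dots,d$ and the actions $0,1,\dots$. Fix $\gamma\in(0,1)$
and $\mu_0=\boldsymbol\delta(0)$. Let $\mathcal M_k(B)$ be the class of stable
models for which $B$ is admissible and whose solution has its policy in
$\Pi_k$. The models in $\mathcal M_0(B)$ satisfy all the hypotheses on the
model in \cite[Theorem 4.16]{AFLZ24}.

\begin{theorem}\label{th:lower}
There are $B,c,\varepsilon_0>0$, depending only on $|\X|$, $|\A|$ and $\gamma$,
with the following property. Let $0\le k\le d$, $\varepsilon\le\varepsilon_0$
and $\delta\le1/8$. If an algorithm returns an $\varepsilon$-solution with
probability at least $1-\delta$ in every model of $\mathcal M_k(B)$, then its
number of steps $N$ satisfies
\[
\sup_{\mathcal M_k(B)}\EE N\ge
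c\,\varepsilon^{-(d+2)}\Big(\varepsilon^{-k}+\log\frac1\delta\Big).
\]
This remains true if the algorithm knows $f$ and may choose its state at each
step.
\end{theorem}

Together with Theorem~\ref{th:upper}, this proves \eqref{eq:rate}.

\subsection{The Models}

We build a model in which a $d$-dimensional family of policies are all optimal.
We then perturb it by slowing the chain down. This changes the discounted cost
but not the invariant law.

Let $\sigma=(1-\gamma)/8$, and define $w\in\Delta$ by $w(0)=1-\sigma$ and
$w(x)=\sigma/d$ for $x\ge1$. Set
\[
p_0(\cdot|x,a)=
\begin{cases}
\frac12(\boldsymbol\delta(x)+w)&\text{if }x\ge1\text{ and }a=1,\\
w&\text{otherwise.}
\end{cases}
\]
The transition matrix $P_u$ of a policy depends only on
$u=(\pi(1|x))_{x\ge1}\in[0,1]^d$. With $u_0=0$, its invariant law $\nu_u(x)$ is
proportional to $w(x)/(1-u_x/2)$. The map $u\mapsto\nu_u$ is bi-Lipschitz onto
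its image $\mathcal K$, with inverse $u_x=2-2w(x)\nu(0)/(w(0)\nu(x))$. Let
$\pi_u$ be the policy with parameter $u$ which plays $0$ at state $0$, and only
$0$ or $1$ elsewhere.

Under $P_u$, the probability of being outside state $0$ never exceeds
$2\sigma$, by induction on time. So $g(\nu_u)=\sum_{x\ge1}D(P_u)(x)u_x$ defines
a Lipschitz function $g:\mathcal K\to[0,2\sigma]$. Extend it to a Lipschitz
function $g:\Delta\to[0,2\sigma]$. Define $H$ by
$(1-\gamma)^2\gamma\sigma H=1+2/(1-\gamma)$, and put $\psi(x)=H\one_{x\ne0}$
and $\lambda=\sigma/32$.

A \emph{perturbation} is a function $\theta:\Delta^2\to[0,\sigma/H]$ which is
$\lambda$-Lipschitz in each variable and satisfies $\theta(\mu,\mu)=0$. It
defines the model
\begin{align*}
f(x,a,\mu,\nu)&=\one_{a\ne0}-g(\nu)+\psi(x)
-\gamma\sum_{x'}p_0(x'|x,a)\psi(x'),\\
p(\cdot|x,a,\mu,\nu)&=\big(1-\theta(\mu,\nu)\big)p_0(\cdot|x,a)
+\theta(\mu,\nu)\boldsymbol\delta(x).
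\end{align*}
The cost does not depend on $\theta$. We have $c_{min}\ge\sigma/(4d)$,
$\kappa\ge\sigma/4$ and $\Lg,\Ll\le\sigma/16$. Hence \eqref{eq:half} holds, and
one $B$ is admissible for all perturbations. Put
$\Theta(\mu)=\max_{\nu\in\mathcal K}\theta(\mu,\nu)$.

\begin{proposition}\label{prop:embed}
For all $(\pi,\mu)$ we have $\Theta(\mu)\le(1+3H\lambda)\Err(\pi,\mu)$. The
solutions are exactly the pairs $(\pi_u,\nu_u)$ with $\Theta(\nu_u)=0$. If
there is exactly one such pair, the model is stable.
\end{proposition}
\begin{proof}
Let $\pi$ have parameter $u$. For any value of $\theta$, the matrix
$P=(1-\theta)P_u+\theta\,\mathrm{Id}$ has invariant law $\nu_u$. So
$\mu^{\pi,\mu}=\nu_u$. Write $\theta=\theta(\mu,\nu_u)$ and $D=D(P)$. Since
$\psi(0)=0$, we have $D\psi=\gamma DP\psi$. Substituting
$P_u=(P-\theta\,\mathrm{Id})/(1-\theta)$ gives
\[
J^\pi_\mu=\iota+\sum_{x\ge1}\big(D-D(P_u)\big)(x)\,u_x
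-\frac{\theta(1-\gamma)}{1-\theta}\,D\psi .
\]
Here $\iota\ge0$ is the discounted frequency of nonzero actions at state $0$
and of actions $a\ge2$ elsewhere. It vanishes if and only if $\pi=\pi_u$.

By the second identity in the proof of Lemma~\ref{lem:pert}, the middle term is
at most $2\theta/(1-\gamma)$ in absolute value. The law at time $1$ gives
$D\psi\ge H(1-\gamma)\gamma(1-\theta)\sigma$, and clearly $D\psi\le H$. By the
choice of $H$,
\begin{equation}\label{eq:sand}
-3H\theta(\mu,\nu_u)\le J^\pi_\mu-\iota\le-\theta(\mu,\nu_u).
\end{equation}
Thus $v(\mu)\le-\Theta(\mu)$ and $J^\pi_\mu\ge-3H\lambda\|\mu-\nu_u\|$, which
proves the first claim. If $\Theta(\mu)=0$, then \eqref{eq:sand} gives
$J^\pi_\mu=\iota$ for every $\pi$. The description of the solutions follows.

For stability, put $Z(x,a)=Q(x,a)-\psi(x)-\one_{a\ne0}$ along \eqref{eq:odeQ}.
With $g$, $\theta$ and $p$ evaluated at $(\mu,\nu^{(x,a)}_{Q,\mu})$, we have
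$\dot Z=Y-Z$, where
\[
Y(x,a)=-g+\gamma\theta\Big(\psi(x)-\sum_{x'}p_0(x'|x,a)\psi(x')\Big)
+\gamma\sum_{x'}p(x'|x,a)\min_{a'}\big(\one_{a'\ne0}+Z(x',a')\big).
\]
Hence $\|Y\|_\infty\le3\sigma+\gamma\|Z\|_\infty$. By \eqref{eq:gronwall},
$\limsup\|Z\|_\infty\le3/8$. So $\liminf(Q(x,a)-Q(x,0))\ge1/4$ for $a\ne0$, and
Proposition~\ref{prop:gase} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $\bar n$ be the supremum in the statement, which we may assume finite. Put
$r=4(1+3H\lambda)\varepsilon/\lambda$. Below, $\varepsilon$ is small, and $c$
and $C_0$ depend only on $|\X|$, $|\A|$ and $\gamma$.

\paragraph{The perturbations.}
Choose \emph{columns} $\nu^1,\dots,\nu^M\in\mathcal K$ with parameters
$u_1\in[\frac13,\frac23]$, where $M\ge cr^{-d}$. Choose \emph{rows}
$\mu^1,\dots,\mu^I\in\mathcal K$, specified below, with
$u_1\in[0,\frac14]\cup\{1\}$. All these points are taken at mutual distance at
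least $2r$. The cells
\[
\mathcal C_{ij}=\{(\mu,\nu):\|\mu-\mu^i\|<r,\ \|\nu-\nu^j\|<r\}
\]
are then disjoint. For a set $S$ of index pairs, define
\begin{align*}
\theta_\emptyset(\mu,\nu)&=\lambda\min\Big(r,\ \min_i\|\mu-\mu^i\|,\ \|\mu-\nu\|\Big),\\
\theta_S(\mu,\nu)&=\max\Big(\theta_\emptyset(\mu,\nu),\
\lambda\max_{(i,j)\in S}\big[r-\max(\|\mu-\mu^i\|,\|\nu-\nu^j\|)\big]\Big).
\end{align*}
These are perturbations bounded by $\lambda r$. Adding $(i,j)$ to $S$ changes
$\theta_S$ only on $\mathcal C_{ij}$.

Call row $i$ \emph{empty} if $S$ contains no pair $(i,j)$. Every $\mu$ is at
distance at least $r$ from some column, so
$\Theta(\mu)\ge\lambda\min(r,\min_i\|\mu-\mu^i\|)$. If row $i$ is not empty,
then also $\Theta(\mu)\ge\lambda(r-\|\mu-\mu^i\|)$. If it is empty, then
$\Theta(\mu^i)=0$. By Proposition~\ref{prop:embed}, the solutions correspond to
the empty rows, and the distribution of an $\varepsilon$-solution is at
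distance less than $r/2$ from an empty row. Let $O_i$ be the event that the
algorithm returns a pair with $\|\mu-\mu^i\|<r/2$. These events are disjoint.

Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the
one-step laws of two of these models have divergence at most $C_0r^2$. Let
$\tau$ be a stopping time which is integrable under both models, and let $E$ be
determined by the run up to $\tau$. The chain rule and the data processing
inequality give, as in \cite[Lemma 1]{KCG16},
\begin{equation}\label{eq:kl}
\mathrm{kl}\big(\PP_S(E),\PP_{S\cup\{(i,j)\}}(E)\big)
\le C_0r^2\,\EE_S N_{ij}(\tau).
\end{equation}
Here $\mathrm{kl}$ is the divergence between Bernoulli laws, and $N_{ij}(\tau)$
counts the steps up to $\tau$ with $(\mu,\nu)\in\mathcal C_{ij}$.

\paragraph{The term $\log(1/\delta)$.}
Take $I=2$, with parameters $u=0$ and $u=(1,0,\dots,0)$. Both rows correspond to
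pure policies. The model $\theta_\emptyset$ has two solutions, so it is not in
$\mathcal M_k(B)$. But it is the uniform limit, as $t\downarrow0$, of the
models $(1-t)\theta_\emptyset+t\theta_{\{(1,1)\}}$, which are in this class.
The laws of the first $n$ steps converge in total variation, so
$\EE_\emptyset\min(N,n)\le\bar n$ for all $n$. Hence
$\EE_\emptyset N\le\bar n$.

After relabelling the rows, $\PP_\emptyset(O_1)\le1/2$. For each $j$, the model
$\theta_{\{(2,j)\}}$ is in $\mathcal M_k(B)$ and gives $O_1$ probability at
least $1-\delta$. By \eqref{eq:kl},
\[
C_0r^2\,\EE_\emptyset N_{2j}(N)\ge\mathrm{kl}\big(\tfrac12,1-\delta\big)
\ge\tfrac12\log\frac1{4\delta}\ge\tfrac16\log\frac1\delta .
\]
Summing over $j$ gives $\bar n\ge cr^{-(d+2)}\log(1/\delta)$. This proves the
theorem for $k=0$.

\paragraph{The term $\varepsilon^{-k}$.}
Let $k\ge1$. Take $I\ge cr^{-k}$ rows with parameters in
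$[0,\frac14]^k\times\{0\}^{d-k}$, so that their policies lie in $\Pi_k$. Draw
$j_1,\dots,j_I$ independently and uniformly from $\{1,\dots,M\}$. Let $\PP$ be
the law of the experiment with $S=\{(i,j_i):i\le I\}$, and let $\PP^i$ be the
law when $(i,j_i)$ is removed from $S$. Under $\PP^i$ the model is in
$\mathcal M_k(B)$.

Put $n=\lceil8\bar n\rceil$ and $t=\lfloor M/(32C_0r^2)\rfloor$. Let $\tau_i$
be the minimum of $N$, $n$, and the time at which $t$ steps have been made with
$\|\mu-\mu^i\|<r$. Let $E_i$ be the event that, at time $\tau_i$, either these
$t$ steps have been made, or the algorithm has stopped and $O_i$ holds. Then
$E_i\supset O_i\cap\{N\le n\}$, so Markov's inequality gives
$\PP^i(E_i)\ge3/4$.

Under $\PP^i$, the index $j_i$ is independent of the run. Therefore
$\EE^iN_{ij_i}(\tau_i)\le t/M$. Apply \eqref{eq:kl} conditionally on the
indices, and then the inequalities of Pinsker and Jensen. This gives
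\[
\PP(E_i)\ge\PP^i(E_i)-\sqrt{C_0r^2t/(2M)}\ge\tfrac34-\tfrac18>\tfrac12 .
\]
In one run of at most $n$ steps, at most $n/t$ rows receive $t$ steps, and at
most one event $O_i$ occurs. Hence $I/2\le\sum_i\PP(E_i)\le1+n/t$. It follows
that $\bar n\ge cr^{-(d+2+k)}$. Averaging the two lower bounds completes the
proof.\qed

\appendix

\section{GASE for Large Soft-min Parameters}\label{app:gase}

The contraction argument of \cite[Appendix A]{AFLZ24} requires $\phi$ to be
small. We use a similar argument for large $\phi$, restricted to a region where
the soft-min is almost constant. We will need the following consequence of
Gr\"onwall's inequality, valid in any norm $|\cdot|$. If $\dot Z=Y-Z$ and
$|Y|\le b+\gamma'|Z|$ with $\gamma'<1$, then
\begin{equation}\label{eq:gronwall}
|Z_t|\le\frac b{1-\gamma'}+e^{-(1-\gamma')t}|Z_0| .
\end{equation}

\begin{proposition}\label{prop:gase}
Suppose Assumption~\ref{as:lip} and \eqref{eq:half} hold. Suppose there is
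$g_0>0$ such that, for all $\phi$ and $\mu$, every solution of \eqref{eq:odeQ}
satisfies
\[
\liminf_{t\to\infty}\big(Q_t(x,a)-Q_t(x,0)\big)\ge2g_0,\qquad x\in\X,\ a\ne0 .
\]
Then, for all large $\phi$, both GASE assumptions hold and the action gap is at
least $2g_0$.
\end{proposition}
\begin{proof}
The map $\mathcal B_\mu$ is locally Lipschitz, and
$\|\mathcal B_\mu Q\|_\infty\le F+\gamma\|Q\|_\infty$. By Brouwer's theorem it
has a fixed point $Q_\mu$ with $\|Q_\mu\|_\infty\le F/(1-\gamma)$. The
hypothesis, applied to this constant solution, shows that its gap is at least
$2g_0$. Consider the open convex set
\[
\mathcal O=\Big\{Q:\ \|Q\|_\infty<\frac F{1-\gamma}+1,\quad
Q(x,a)-Q(x,0)>g_0\ \text{ for all }x\text{ and }a\ne0\Big\}.
\]
It contains $Q_\mu$. By \eqref{eq:gronwall} and the hypothesis, every
trajectory eventually stays in it.

On $\mathcal O$, each derivative
\[
\frac{\partial\pi_Q(a|x)}{\partial Q(x,a')}
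=-\phi\,\pi_Q(a|x)\big(\one_{a=a'}-\pi_Q(a'|x)\big)
\]
is at most $\phi|\A|e^{-\phi g_0}$ in absolute value. So $Q\mapsto\pi_Q$ has
Lipschitz constant $o(1)$ on $\mathcal O$ as $\phi\to\infty$. By
\eqref{eq:mulip}, the same holds for $Q\mapsto\nu^{(x,a)}_{Q,\mu}$, uniformly
in $\mu$. Thus $\mathcal B_\mu$ has Lipschitz constant $\gamma+o(1)<1$ on
$\mathcal O$. Applying \eqref{eq:gronwall} with $b=0$ to $Q-Q_\mu$ shows that
$Q_\mu$ is stable and attracts every trajectory.

The same contraction shows that $\mu\mapsto Q_\mu$ is Lipschitz, uniformly in
large $\phi$. Hence $\mu\mapsto\pi_{Q_\mu}$ has Lipschitz constant $o(1)$. By
\eqref{eq:mulip} and \eqref{eq:half}, each map
$\mu\mapsto\nu^{(x,a)}_{Q_\mu,\mu}$ has constant at most $1+o(1)$. The sum in
\eqref{eq:odemu} therefore maps $\Delta$ into itself with Lipschitz constant at
most
\[
1-\kappa+\Lg+\Ll+o(1)<1 .
\]
Its fixed point is a GASE, by \eqref{eq:gronwall}. This estimate is the same
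whichever of the local distributions is inserted in each kernel of
\eqref{eq:odemu}.
\end{proof}

\end{document}
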